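\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{The Tunneling Exponent of Path Integral Stochastic Gradient Descent
without Instantons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Path Integral Stochastic Gradient Descent} (PISGD) runs noisy gradient
descent on a closed chain of coupled copies of the optimization variable. Shen
et al.\ argued, by a formal expansion around an instanton pair, that its time
to escape a local minimum scales as $\exp(\widetilde\lambda B_V)$. Here $B_V$
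is twice the \emph{Agmon distance} across the barrier, as in quantum tunneling.
We give a short rigorous proof of this scaling in every dimension. One
inequality comes from translating the chain by an explicit hairpin, and the
other from a Gaussian integral for a single link. The proof needs no saddle
point, zero mode, functional determinant or large deviation principle. It
applies to $C^1$ potentials and allows any subexponential number of time
slices.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

Suppose that an optimizer for $V\colon\R^d\to\R$ sits at a local minimum
$x^\bullet$ and must come within distance $\varepsilon$ of the global minimum
$x^\star$. Noisy gradient descent needs a time exponential in the height of the
barrier between them. For a quantum particle the relevant quantity is the
\emph{bounce action}
\begin{equation}\label{eq:B}
 B_V=2\inf_\gamma\int_\gamma\sqrt{2\,(V-V(x^\bullet))_+}\;|\diff y|,
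\end{equation}
where $\gamma$ runs from $x^\bullet$ to the far side $\{V<V(x^\bullet)\}$ of the
barrier. A tall barrier can have small $B_V$ if it is thin.

The main result of Shen et al.~\cite{Shen} is that the classical algorithm
PISGD also has the exponent $B_V$. They take the bounce to be the relevant
saddle of the action and expand around it by Langer's method~\cite{Langer}.
This requires a separate treatment of a zero mode and a passage from Hessians
to functional determinants. As they note, the derivation is partly heuristic.

The exponent has a more elementary explanation. Wherever $V\ge V(x^\bullet)$,
\[
 \tfrac12|\dot\gamma|^2+V-V(x^\bullet)\ \ge\ \sqrt{2(V-V(x^\bullet))}\,|\dot\gamma|,
\]
with equality at a suitable speed. A loop that reaches across the barrier has
to go out and come back. It therefore costs at least $B_V$, and need not cost
more. We turn this observation directly into a proof.

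\subsection{Overview of Results}

\paragraph{Scaling for the single barrier case.}
As in~\cite{Shen}, we work in the limit of small learning rate and define the
runtime as the inverse of the flux-over-population escape rate.
Theorem~\ref{thm:rate} states that, in iterations,
\begin{equation}\label{eq:main}
 \mathcal T_{\mathrm{PISGD}}=\frac1{s\lambda}\,
 \exp\bigl(\widetilde\lambda\,(B_V+o(1))\bigr),
 \qquad \widetilde\lambda=\frac{2\lambda}{\sigma^2},
\end{equation}
where $s$ is the learning rate, $\lambda$ the scaling parameter and $\sigma$
the noise strength. This is the PISGD scaling of~\cite[Eq.~(2)]{Shen}. We do
not assume that a bounce exists, or that it is unique or nondegenerate. The
statement concerns the exponent. The determinant prefactor that accompanies it
in the formal calculation is not derived here (Section~\ref{sec:prefactor}).

\paragraph{Trajectories and the separable case.}
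The same two estimates control individual runs started from the constant path
at $x^\bullet$. Under mild extra hypotheses, the total time that a run spends in
the well before it succeeds has the exponent $B_V$ with high probability. For a
one-dimensional double well, so does the hitting time of the target
(Theorem~\ref{thm:paths}). This gives the separable scaling
of~\cite[Eq.~(3)]{Shen}, in which $d$ grows with $\widetilde\lambda$. These
additions are not needed for~\eqref{eq:main}.

\subsection{Related Work}

PISGD and the scaling~\eqref{eq:main} are due to~\cite{Shen}. Earlier
instanton arguments for tunneling rates in quantum Monte Carlo appear
in~\cite{Isakov,Jiang}.

The continuum version of PISGD is a stochastic reaction--diffusion equation.
Exponential asymptotics for such equations were proved by Faris and
Jona-Lasinio~\cite{FJL}; see~\cite{SS} for systems. Berglund and
Gentz~\cite{BG} obtained the sharp law on a circle for scalar double wells with
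a monotone period function, which is the closest rigorous result. Brooks and
Di~Ges\`u~\cite{BDG} give a general theory for nondegenerate saddles. These
works fix the length of the domain and express the exponent through a
variational problem in function space. To deduce~\eqref{eq:main} along those
lines, one would still have to identify its limit with $B_V$. For the
equilibrium measure of a symmetric scalar well on long intervals,
see~\cite{OWW}.

Our ingredients are classical in spirit. The hairpin is modeled on the explicit
mountain pass path of Jeanjean and Tanaka~\cite{JT} for scalar equations on the
line. Proving a Poincar\'e inequality by integrating along paths of low energy
goes back at least to Holley, Kusuoka and Stroock~\cite{HKS}.
Lemma~\ref{lem:agmon} is a transfer-operator form of the decay estimates of
Agmon~\cite{Agmon} and Carmona and Simon~\cite{CS}. Shortening a trace by the
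spectral theorem is also standard; see~\cite{Shapiro} for a recent use in
tunneling. What we add is the observation that these devices suffice, directly
on the lattice. We prove the versions that we use.

\paragraph{Organization.}
Section~\ref{sec:algo} sets up the algorithm and constructs the hairpin.
Section~\ref{sec:runtime} proves~\eqref{eq:main} and discusses its extensions.
Appendix~\ref{app:paths} proves the statement about trajectories.

\section{PISGD: Algorithm and Mechanism}\label{sec:algo}

\subsection{Background: The Agmon Distance}\label{sec:background}

Throughout, we assume the following.
\begin{itemize}
\item $V\in C^1(\R^d)$, and $V(y)\to\infty$ as $|y|\to\infty$.
\item $x^\bullet$ is a local minimum, and no other local minimum has the same
value.
\item $V<V(x^\bullet)$ on the target ball $\{|y-x^\star|\le\varepsilon\}$.
\end{itemize}
Every confining single barrier potential qualifies for small $\varepsilon$. We
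translate so that $x^\bullet=0$ and $V(0)=0$. The second assumption makes the
origin a strict local minimum.

Let $\phi(y)$ be the infimum of $\int\sqrt{2V_+}\,|\diff z|$ over polygonal
paths from $0$ to $y$. Then $B_V=2\inf_{\{V<0\}}\phi$. The function $\phi$ is
locally Lipschitz, with
\begin{equation}\label{eq:eikonal}
 \tfrac12|\nabla\phi|^2\le V_+\quad\text{almost everywhere.}
\end{equation}
It vanishes only at $0$ and tends to infinity. Hence $B_V>0$, and the sets
$D_R=\{\phi\le R\}$ are compact and shrink to the origin as $R\to0$.

Any $y\ne0$ with $V(y)\le0$ is a limit of points where $V<0$, since otherwise
it would be a second local minimum of value $0$. So $\phi(y)\ge B_V/2$ at such
points, that is,
\begin{equation}\label{eq:positive}
 V>0\ \text{ on }D_R\setminus\{0\}\qquad\text{whenever }R<B_V/2 .
\end{equation}

\subsection{Algorithm and Hyperparameter Normalization}

The state of PISGD is a loop $x=(x_j)_{j\in\mathbb Z/N\mathbb Z}$ of $N$ slices
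in $\R^d$, with lattice spacing $a$ and length $T=Na$. One iteration replaces
$x$ by $x-s\nabla S(x)+\sigma\sqrt s\,\xi$, where $\xi$ is standard Gaussian and
\[
 S=\lambda F,\qquad
 F(x)=\sum_j\Bigl(\frac{|x_{j+1}-x_j|^2}{2h}+hV(x_j)\Bigr),\qquad h=a\lambda .
\]
We write $\beta=\widetilde\lambda=2\lambda/\sigma^2$ and let each iteration
last $s\lambda$ units of time. The limit $s\to0$ is then the diffusion
\begin{equation}\label{eq:sde}
 \diff X=-\nabla F(X)\,\diff t+\sqrt{2/\beta}\,\diff W .
\end{equation}
Its unnormalized Gibbs measure and its Dirichlet form are
\[
 \mu(\diff x)=e^{-\beta F(x)}\diff x,\qquad
 \cE(f)=\frac1\beta\int|\nabla f|^2\,\diff\mu .
\]
The output is the slice $x_0$. The target set and the metastable sets are
\[
 \cG=\{x:|x_0-x^\star|\le\varepsilon\},\qquad
 A_r=\{x:x_j\in D_r\text{ for all }j\}.
\]
By~\eqref{eq:positive}, $A_r$ and $\cG$ are disjoint when $r<B_V/2$.

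All asymptotic notation refers to the semiclassical regime
\begin{equation}\label{eq:regime}
 \max\Bigl\{h,\ \frac1{Nh},\ \frac{\log N}{\beta}\Bigr\}\longrightarrow0 .
\end{equation}
It includes sending $\sigma\to0$ on a fixed lattice and afterwards $a\to0$ and
$T\to\infty$. It also includes sending $\lambda\to\infty$ with $\sigma$ and $T$
fixed and, say, $a=\lambda^{-2}$. In this regime every polynomial factor in
$\beta$, $N$ and $1/h$ is $e^{o(\beta)}$. Constants $C$ may depend on $V$ and on
fixed auxiliary choices, but not on $\beta$, $N$ or $h$.

\subsection{Hairpins: Explicit Paths that Replace the Bounce}

A \emph{route} to $y$ is a continuous, piecewise linear curve
$\gamma\colon[0,\ell]\to\R^d$ from $0$ to $y$. Its \emph{peak action} is
\[
 b(\gamma)=\max_{0\le t\le\ell}\int_0^t
 \Bigl(\tfrac12|\dot\gamma|^2+V(\gamma)\Bigr)\diff\tau .
\]

\begin{lemma}\label{lem:route}
Let $\delta>0$. Every point $y$ has a route with $b(\gamma)<\phi(y)+\delta$, and
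$x^\star$ has a route with $b(\gamma)<B_V/2+\delta$.
\end{lemma}

\begin{proof}
Cut a nearly optimal polygonal path to $y$ into short segments of lengths
$l_k$. Using an upper Riemann sum, choose $v_k>0$ with $V\le v_k$ on the $k$th
segment and $\sum_kl_k\sqrt{2v_k}<\phi(y)+\delta$. Traverse that segment at
speed $\sqrt{2v_k}$. Any initial part of it then has action at most
$l_k\sqrt{2v_k}$, which proves the first claim.

For the second, go in this way to a point $y$ with $V(y)<0$ and $\phi(y)$ close
to $B_V/2$. Rest there, and then move straight to $x^\star$ in unit time. The
action decreases linearly during the rest, so after a long enough rest the last
leg does not raise the peak.
\end{proof}

Fix a route $\gamma$, and label the slices by $-N/2<j\le N/2$. For
$0\le t\le\ell$, the \emph{hairpin} $u^t$ goes out along $\gamma$ as far as
$\gamma(t)$ and returns:
\[
 u^t_j=g(jh),\qquad g(\tau)=\gamma\bigl((t-|\tau|)_+\bigr).
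\]
It fits in the loop because $Nh\to\infty$. We claim that, uniformly in $t$,
every loop $x$ with $\|x\|_\infty:=\max_j|x_j|\le1$ satisfies
\begin{equation}\label{eq:shift}
 F(x+u^t)\le F(x)+2b(\gamma)+C\bigl(h+\|x\|_\infty\bigr).
\end{equation}
Indeed, write $u=u^t$. Summation by parts shows that $F(x+u)-F(x)$ equals
\[
 \sum_j\frac{|u_{j+1}-u_j|^2}{2h}
 +h\sum_j\bigl(V(x_j+u_j)-V(x_j)\bigr)
 -\sum_jx_j\cdot\frac{u_{j+1}-2u_j+u_{j-1}}h .
\]
The first term is at most $\frac12\int|g'|^2$ by Cauchy--Schwarz. In the second,
only $O(1/h)$ indices contribute, and each summand is $V(u_j)+O(|x_j|)$. This
term is thus $\int V(g)+O(h+\|x\|_\infty)$. In the third, the fraction is
bounded, and it vanishes except at the $O(1)$ indices next to a corner of $g$.
This term is $O(\|x\|_\infty)$. Since
$\int(\frac12|g'|^2+V(g))\le2b(\gamma)$, we obtain~\eqref{eq:shift}.

\section{PISGD Runtime Analysis}\label{sec:runtime}

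\subsection{The Escape Rate}

Fix $0<r<B_V/2$. The escape rate of~\cite[Appendix~B]{Shen} is defined from the
steady state $q\mu$ with $q=1$ on the well $A_r$ and $q=0$ on the target $\cG$.
It is the flux of this state divided by the population $\mu(A_r)$. By Green's
identity the flux is $\cE(q)$, and by the Dirichlet principle $q$ minimizes
$\cE$ for its boundary values (see~\cite[Chapter~7]{BdH}). We take this
variational form as the definition:
\begin{equation}\label{eq:Gamma}
 \Gamma=\frac{\inf\{\cE(f):f\in H^1_{\mathrm{loc}},\ f=1\text{ on }A_r,\
 f=0\text{ on }\cG\}}{\mu(A_r)},
 \qquad \mathcal T_{\mathrm{PISGD}}=\frac1{s\lambda\Gamma}.
\end{equation}

\begin{theorem}\label{thm:rate}
Under the assumptions of Section~\ref{sec:background}, for every fixed
$r\in(0,B_V/2)$,
\[
 \Gamma=\exp\bigl(-\beta(B_V+o(1))\bigr)
\]
in the regime~\eqref{eq:regime}. Equivalently, \eqref{eq:main} holds.
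\end{theorem}

The next two subsections each prove one estimate, and
Section~\ref{sec:proof} combines them.

\subsection{Crossing the Barrier with a Hairpin}

\begin{lemma}\label{lem:poincare}
Let $\gamma$ be a route to $x^\star$ and let $\delta>0$. If $r>0$ is small
enough, then uniformly over all $f\in H^1_{\mathrm{loc}}$ that vanish on $\cG$,
\[
 \int_{A_r}f^2\,\diff\mu\le e^{\beta(2b(\gamma)+\delta+o(1))}\,\cE(f).
\]
\end{lemma}

\begin{proof}
Take $r$ so small that $\|x\|_\infty\le\min\{1,\varepsilon,\delta/C\}$ on $A_r$,
with $C$ from~\eqref{eq:shift}. For $x\in A_r$, the path $t\mapsto x+u^t$ starts
at $x$ and ends in $\cG$, and $|\partial_tu^t|^2=O(N)$. By Cauchy--Schwarz
and~\eqref{eq:shift}, for almost every such $x$,
\[
 f(x)^2e^{-\beta F(x)}\le CN\,e^{\beta(2b(\gamma)+\delta+Ch)}
 \int_0^\ell|\nabla f(x+u^t)|^2\,e^{-\beta F(x+u^t)}\,\diff t .
\]
Integrate over $A_r$. Translations preserve Lebesgue measure, so the resulting
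double integral is at most $\ell\beta\,\cE(f)$.
\end{proof}

\subsection{The Cost of Going Out and Back}

\begin{lemma}\label{lem:agmon}
Suppose that $V>0$ on $D_R\setminus\{0\}$, and let $0<\rho<R$. Then
\[
 \mu(A_R\setminus A_\rho)\le e^{-\beta(2\rho-o(1))}\,\mu(A_R).
\]
\end{lemma}

\begin{proof}
Let $P$ be convolution on $\R^d$ with the centered Gaussian of covariance
$(h/\beta)I$. Let $M$ be multiplication by $\one_{D_R}e^{-\beta hV/2}\le1$. The
operator $K=MPM$ is positive semidefinite and Hilbert--Schmidt, and
$\prod_jK(x_j,x_{j+1})$ is a constant multiple of $\one_{A_R}e^{-\beta F}$. Let
$\kappa$ be its largest eigenvalue.

\emph{Step 1: shorten the loop.} Let $m=\lceil L/h\rceil$, where the constant
$L\ge1$ will be chosen in Step~2. Eventually $3m\le N$, so
$K^N\preceq\kappa^{N-3m}K^{3m}$, while $\tr K^N\ge\kappa^N$. The kernel of $K^m$
is symmetric and bounded by that of $P^m$, hence by $\beta^{d/2}$. Applying this
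bound to the middle factor of $K^mK^mK^m$ gives, for $E=D_R\setminus D_\rho$,
\begin{equation}\label{eq:trace}
 \frac{\mu(A_R\cap\{x_0\in E\})}{\mu(A_R)}
 =\frac{\tr(\one_EK^N)}{\tr K^N}
 \le\frac{\tr(\one_EK^{3m})}{\kappa^{3m}}
 \le\frac{\beta^{d/2}}{\kappa^{3m}}\int_E(K^m\one)^2\,\diff y .
\end{equation}
The square accounts for the two legs of the excursion.

The factor $\kappa^{-3m}$ is $e^{o(\beta)}$. To see this, let $\alpha>0$ and take
a smooth $v$ with $\|v\|_2=1$, supported in $D_R\cap\{V\le\alpha\}$. Test $K$ on
$e^{\beta hV/2}v$, and apply Jensen's inequality to the Fourier multiplier
$e^{-h|k|^2/2\beta}$ of $P$:
\[
 \kappa\ge e^{-\beta h\alpha}\langle v,Pv\rangle
 \ge\exp\Bigl(-\beta h\alpha-\frac h{2\beta}\|\nabla v\|_2^2\Bigr).
\]
This suffices, because $mh$ is bounded and $\alpha$ is arbitrary.

\emph{Step 2: smooth the Agmon distance.} Fix $\eta\in(0,1)$. Mollify
$(1-\eta)(\phi-\eta)_+$ at a small scale, and cut it off outside a neighborhood
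of $D_R$. The result $\psi\in C_c^\infty$ is nonnegative and vanishes where
$\phi<\eta/2$. On the rest of $D_R$, the potential has a positive lower bound.
So by~\eqref{eq:eikonal} and uniform continuity, if the scale is small and $L$
is large, then on $D_R$
\begin{equation}\label{eq:psi}
 \psi\ge(1-\eta)(\phi-2\eta),\qquad
 \tfrac12|\nabla\psi|^2\le(1-\eta)V,\qquad
 \psi\le\tfrac12\eta LV .
\end{equation}

\emph{Step 3: integrate one link at a time.} Let $0\le\theta\le1$. The Taylor
bound $\psi(y+z)\ge\psi(y)+\nabla\psi(y)\cdot z-\frac C2|z|^2$ and a Gaussian
integral give
\[
 Pe^{-\beta\theta\psi}\le(1-Ch)^{-d/2}
 \exp\Bigl(-\beta\theta\psi+\frac{\beta h|\nabla\psi|^2}{2(1-Ch)}\Bigr).
\]
Once $Ch\le\eta/2$, \eqref{eq:psi} bounds the last fraction on $D_R$ by
$\beta h(1-\eta/2)V\le\beta hV-\beta\psi/m$. Therefore
\[
 M^2P\,e^{-\beta\theta\psi}\le(1-Ch)^{-d/2}\,e^{-\beta(\theta+1/m)\psi}
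 \qquad\text{on }\R^d .
\]
Iterating $m$ times from $\theta=0$ yields
$MK^m\one\le(M^2P)^m\one\le Ce^{-\beta\psi}$. On $D_R$ we have
$M\ge e^{-C\beta h}$, so $K^m\one\le e^{-\beta(\psi-o(1))}$ there.

By~\eqref{eq:psi}, the right side of~\eqref{eq:trace} is now at most
$\exp(-2\beta(1-\eta)(\rho-2\eta)+o(\beta))$. The same bound holds for each of
the $N=e^{o(\beta)}$ slices. Sum over them and let $\eta\to0$.
\end{proof}

\subsection{PISGD Escape Rates and Runtimes}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By~\eqref{eq:positive} and Lemma~\ref{lem:agmon}, $\mu(A_{r'})/\mu(A_r)\to1$
for every fixed $r'\in(0,B_V/2)$.

For the lower bound, fix $\delta>0$ and take the route to $x^\star$ from
Lemma~\ref{lem:route}. Apply Lemma~\ref{lem:poincare} with a small radius
$r'\le r$. Every $f$ in~\eqref{eq:Gamma} equals $1$ on $A_{r'}$, so
$\mu(A_{r'})\le e^{\beta(B_V+3\delta+o(1))}\cE(f)$. Hence
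$\Gamma\ge e^{-\beta(B_V+3\delta+o(1))}$.

For the upper bound, fix $r<\rho<R<B_V/2$ and use the test function
\[
 f(x)=\min\Bigl\{1,\ \frac{(R-\max_j\phi(x_j))_+}{R-\rho}\Bigr\}.
\]
It equals $1$ on $A_\rho\supset A_r$. It vanishes outside $A_R$, and so on
$\cG$. Its Lipschitz constant is bounded independently of $N$. Thus
$\cE(f)\le C\mu(A_R\setminus A_\rho)$, and Lemma~\ref{lem:agmon} gives
$\Gamma\le e^{-\beta(2\rho-o(1))}$.

Finally, let $\delta\to0$ and $\rho\to B_V/2$.
\end{proof}

\paragraph{From rate to escape time.}
Start~\eqref{eq:sde} at the constant loop $X(0)=0$, as the algorithm does. Let
$t_\varepsilon$ be the hitting time of $\cG$, and let
\[
 \Theta=\int_0^{t_\varepsilon}\one_{A_r}(X(t))\,\diff t
\]
be the time spent in the well before success, including all returns to it. We
say that an event holds \emph{with high probability} if it fails with
probability at most $e^{-\beta(c-o(1))}$ for some constant $c>0$.

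\begin{theorem}\label{thm:paths}
Assume also that $\nabla V$ is locally Lipschitz, that $V$ is strongly convex
near $0$, and that $y\cdot\nabla V(y)\ge0$ for large $|y|$. Fix $\delta>0$ and
then a small enough $r>0$. The following hold with high probability.
\begin{enumerate}
\item[(a)] $e^{\beta(B_V-\delta)}\le\Theta\le e^{\beta(B_V+\delta)}$. In
particular, $t_\varepsilon\ge e^{\beta(B_V-\delta)}$.
\item[(b)] If $d=1$ and $V$ has exactly three critical points, then also
$t_\varepsilon\le e^{\beta(B_V+\delta)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:paths}. Outside case (b) we do not bound the
time $t_\varepsilon-\Theta$ spent away from the well. That time does not enter
the runtime~\eqref{eq:Gamma} either.

\subsection{Beyond a Single Barrier}

Theorem~\ref{thm:rate} already allows further wells between $x^\bullet$ and
$x^\star$. They do not affect the exponent of the escape rate, because a hairpin
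that has reached $\{V<0\}$ can pay for later barriers by resting there.

Now let $V(y)=\sum_iV_i(y_i)$ be separable, with components from a fixed finite
list of double wells as in Theorem~\ref{thm:paths}(b). The $d$ coordinates of
the loop then evolve as independent one-dimensional copies of~\eqref{eq:sde}.
Start each at its local minimum. Say that it has escaped once its output slice
has come within a fixed small distance of its global minimum. If $d$ is at most
polynomial in $\beta$, Theorem~\ref{thm:paths} and a union bound show that the
last coordinate escapes at time
\[
 \exp\Bigl(\beta\bigl(\max_iB_{V_i}+o(1)\bigr)\Bigr),
\]
where the $o(1)$ term tends to zero in probability. For identical components
with curvature $(\omega^\star)^2$ at the global minimum, \cite{Shen} chooses
$\beta=d/(2\varepsilon^2\omega^\star)$ in order to concentrate the output. With
that choice the exponent is $dB_{V_i}/(2\varepsilon^2\omega^\star)+o(d)$, as
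in~\cite[Eq.~(3)]{Shen}.

\subsection{Beyond Exponential Factors}\label{sec:prefactor}

The formal calculation in~\cite[Eq.~(78)]{Shen} also produces a prefactor built
from functional determinants. That finer formula presupposes an optimal bounce
that is unique and nondegenerate up to translation, and we do not prove it.
Theorem~\ref{thm:rate} shows that, with or without such a bounce, the prefactor
of $\Gamma$ is $e^{o(\beta)}$ throughout the regime~\eqref{eq:regime}.

\appendix

\section{Escape Times of Individual Runs}\label{app:paths}

The hypotheses of Theorem~\ref{thm:paths} make $x\cdot\nabla F$ bounded below.
So~\eqref{eq:sde} does not explode, and it leaves $\mu$ invariant. We use one
standard fact about killed symmetric diffusions~\cite[Section~4.4]{FOT}. For
$\alpha>0$ and $k\in L^2(\mu)$, the resolvent
$w(x)=\E_x\int_0^{t_\varepsilon}e^{-\alpha t}k(X(t))\,\diff t$ lies in
$H^1(\mu)$, vanishes on $\cG$, and satisfies
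\begin{equation}\label{eq:resolvent}
 \cE(w)+\alpha\int w^2\,\diff\mu=\int kw\,\diff\mu .
\end{equation}

\begin{lemma}\label{lem:dynamic}
Suppose that $V>0$ on $D_R\setminus\{0\}$. Let $\gamma$ be a route to $x^\star$,
let $0<\delta<R$, and put $t_R=e^{\beta(2R-\delta)}$. If $r$ is small enough,
then with high probability
\begin{enumerate}
\item[(i)] $X$ stays in $A_R$ during $[0,t_R]$, and spends at least half of this
time in $A_r$;
\item[(ii)] $\Theta\le e^{\beta(2b(\gamma)+2\delta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $r<R$ small enough for Lemma~\ref{lem:poincare}, with $A_r$ disjoint from
$\cG$. We first prove both claims for a solution $Y$ of~\eqref{eq:sde} with
initial law $\nu=\mu(\,\cdot\mid A_R)$. By invariance of $\mu$,
\begin{equation}\label{eq:dominate}
 \Prob(Y(t)\in E)\le\nu(E)\qquad\text{for all }t\ge0\text{ and }E\subset A_R .
\end{equation}

\emph{Claim (i).} Let $0<\rho<\rho'\le R$. Take a smooth
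$\chi\colon\R^d\to[0,1]$ that vanishes near $D_\rho$ and equals $1$ where
$\phi\ge\rho'$. Put $G(x)=\sum_j\chi(x_j)$, and let
$\mathcal L=\beta^{-1}\Delta-\nabla F\cdot\nabla$ be the generator. Both $G$ and
$\mathcal LG$ vanish on $A_\rho$ and are $O(N/h)$ on $A_R$. Let $\zeta$ be the
first time that $\max_j\phi(Y_j)\ge\rho'$. It\^o's formula
and~\eqref{eq:dominate} give
\[
 \Prob(\zeta\le t)\le\E\,G(Y(t\wedge\zeta))
 \le\frac{CN}h(1+t)\,\nu(A_R\setminus A_\rho).
\]
Apply Lemma~\ref{lem:agmon} and let $\rho\to\rho'$. Uniformly in $t$,
\begin{equation}\label{eq:exit}
 \Prob(Y\text{ leaves }A_{\rho'}\text{ by time }t)
 \le(1+t)\,e^{-\beta(2\rho'-o(1))}.
\end{equation}
The case $\rho'=R$ gives the first part of (i). By~\eqref{eq:dominate}, the mean
fraction of $[0,t_R]$ spent in $A_R\setminus A_r$ is at most
$\nu(A_R\setminus A_r)$. Lemma~\ref{lem:agmon} and Markov's inequality give the
second part.

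\emph{Claim (ii).} Take $k=\one_{A_r}$ in~\eqref{eq:resolvent}, and let
$\Lambda=e^{\beta(2b(\gamma)+\delta+o(1))}$ be the constant of
Lemma~\ref{lem:poincare}. Then
\[
 \Bigl(\int_{A_r}w\,\diff\mu\Bigr)^2\le\mu(A_r)\,\Lambda\,\cE(w)
 \le\mu(A_r)\,\Lambda\int_{A_r}w\,\diff\mu .
\]
Letting $\alpha\to0$ shows that $\E[\Theta\mid Y(0)\in A_r]\le\Lambda$. Since
$Y(0)\in A_r$ with high probability, Markov's inequality gives (ii).

\emph{Starting from the constant loop.} We couple $X$ to $Y$ so that, with high
probability, they merge before either leaves $A_r$. Both claims then transfer
to $X$. Choose $p,c>0$ such that the ball $\{|y|\le3p\}$ lies in $D_r$ and $V$ is
$c$-strongly convex on it. Then $F$ is convex on
$Q=\{\|x\|_\infty\le3p\}\subset A_r$. Put $t_0=\beta/h$. By~\eqref{eq:exit},
with high probability $\|Y\|_\infty\le p$ up to time $t_0+1$.

Until time $t_0$, drive $X$ and $Y$ by the same noise. Their difference $Z$
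satisfies
\[
 \dot Z_j=\frac{Z_{j+1}-2Z_j+Z_{j-1}}h-h\bigl(\nabla V(X_j)-\nabla V(Y_j)\bigr).
\]
At an index that maximizes $|Z_j|$, the first term has nonpositive inner product
with $Z_j$. Hence $\|Z(t)\|_\infty\le pe^{-cht}$ while $X\in Q$, and this bound
keeps $X$ inside $Q$. In particular $|Z(t_0)|\le z_0:=p\sqrt Ne^{-c\beta}$.

After $t_0$, use the reflection coupling~\cite{LR}: the noise of $X$ is that of
$Y$ reflected in the hyperplane orthogonal to $Z$, until the two meet. By
It\^o's formula and convexity, $|Z(t_0+t)|\le z_0+\sqrt{8/\beta}\,W'(t)$ until
they meet or one leaves $Q$, where $W'$ is a scalar Brownian motion. Except with
probability $O(z_0\sqrt\beta)$, the right side hits $0$ within unit time and
before it hits $p$. The two solutions then merge inside $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
It suffices to prove the bounds for small $\delta$, with $5\delta$ in place of
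$\delta$.

(a) Apply Lemma~\ref{lem:dynamic} with $R=B_V/2-\delta$ and a route with
$b(\gamma)<B_V/2+\delta$. Since $A_R$ is disjoint from $\cG$, we get
$\frac12e^{\beta(B_V-3\delta)}\le\Theta\le e^{\beta(B_V+4\delta)}$.

(b) We compare $V$ with a potential whose second well has been filled in. Say
$x^\star>0$, and let $z$ be the zero of $V$ in $(0,x^\star)$. For small $\eta>0$,
let $\chi$ increase smoothly from $0$ to $1$ on $[z-2\eta,z-\eta]$ and be
constant on either side. Define $U$ by $U(0)=0$, with $U'=(1-\chi)V'$ to the
left of $x^\star$ and $U'=V'$ to the right. Then $U'$ is locally Lipschitz,
$U'\ge V'$, and $U>0$ away from $0$. For small $\eta$,
\[
 \int_0^{x^\star}\!\sqrt{2U}\,\diff y\le\frac{B_V}2+x^\star\sqrt{2V(z-2\eta)}
 <\frac{B_V}2+\delta .
\]
The first part of Lemma~\ref{lem:route} and
Lemmas~\ref{lem:poincare}--\ref{lem:dynamic} use nothing about the target ball
except that it omits the origin. They therefore apply to $U$, with
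$b(\gamma)<B_V/2+\delta$ and $R=B_V/2+3\delta$. Let $X^U$ be the corresponding
process. With high probability it spends time at least $t_R/2$ in its well by
time $t_R=e^{\beta(B_V+5\delta)}$, but at most $e^{\beta(B_V+4\delta)}<t_R/2$
before it hits $\cG$. So it hits $\cG$ before $t_R$.

Drive $X$ and $X^U$ by the same noise. Since $U'\ge V'$, the difference
$Z=X-X^U$ satisfies
\[
 \dot Z_j\ge\frac{Z_{j+1}+Z_{j-1}}h-c_j(t)Z_j,\qquad Z(0)=0,
\]
with locally bounded coefficients $c_j$. Gr\"onwall's inequality for
$\sum_j(Z_j)_-$ gives $Z\ge0$. Hence $X_0$ also reaches $x^\star-\varepsilon$
before $t_R$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Agmon} S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of
Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{BG} N.~Berglund and B.~Gentz, Sharp estimates for metastable lifetimes
in parabolic SPDEs: Kramers' law and beyond, \emph{Electron. J. Probab.} 18
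(2013). arXiv:1202.0990.

\bibitem{BdH} A.~Bovier and F.~den Hollander, \emph{Metastability: A
Potential-Theoretic Approach}, Springer, 2015.

\bibitem{BDG} M.~Brooks and G.~Di Ges\`u, Eyring--Kramers asymptotics for
infinite-dimensional stochastic gradient systems, arXiv:2606.16083 (2026).

\bibitem{CS} R.~Carmona and B.~Simon, Pointwise bounds on eigenfunctions and
wave packets in $N$-body quantum systems V, \emph{Comm. Math. Phys.} 80 (1981).

\bibitem{FJL} W.~G.~Faris and G.~Jona-Lasinio, Large fluctuations for a
nonlinear heat equation with noise, \emph{J. Phys. A} 15 (1982).

\bibitem{FOT} M.~Fukushima, Y.~Oshima and M.~Takeda, \emph{Dirichlet Forms and
Symmetric Markov Processes}, 2nd ed., De Gruyter, 2011.

\bibitem{HKS} R.~Holley, S.~Kusuoka and D.~Stroock, Asymptotics of the spectral
gap with applications to the theory of simulated annealing, \emph{J. Funct.
Anal.} 83 (1989).

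\bibitem{Isakov} S.~V.~Isakov et al., Understanding quantum tunneling through
quantum Monte Carlo simulations, \emph{Phys. Rev. Lett.} 117 (2016), 180402.

\bibitem{JT} L.~Jeanjean and K.~Tanaka, A note on a mountain pass
characterization of least energy solutions, \emph{Adv. Nonlinear Stud.} 3
(2003).

\bibitem{Jiang} Z.~Jiang et al., Scaling analysis and instantons for thermally
assisted tunneling and quantum Monte Carlo simulations, \emph{Phys. Rev. A} 95
(2017), 012322.

\bibitem{Langer} J.~S.~Langer, Statistical theory of the decay of metastable
states, \emph{Ann. Phys.} 54 (1969).

\bibitem{LR} T.~Lindvall and L.~C.~G.~Rogers, Coupling of multidimensional
diffusions by reflection, \emph{Ann. Probab.} 14 (1986).

\bibitem{OWW} F.~Otto, H.~Weber and M.~G.~Westdickenberg, Invariant measure of
the stochastic Allen--Cahn equation: the regime of small noise and large system
size, \emph{Electron. J. Probab.} 19 (2014). arXiv:1301.0408.

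\bibitem{SS} M.~Salins and K.~Spiliopoulos, Metastability and exit problems for
systems of stochastic reaction-diffusion equations, arXiv:1903.06038 (2019).

\bibitem{Shapiro} J.~Shapiro, Instantons in a double-well are Poisson
distributed, arXiv:2608.23342 (2026).

\bibitem{Shen} J.~Shen, D.~Herman, G.~Ozgul, A.~Seshadri, J.~L.~Kim,
S.~H.~Sureshbabu, S.~Chakrabarti and N.~Kumar, From quantum tunneling to
classical optimization through instantons, arXiv:2610.06797 (2026).

\end{thebibliography}
\end{document}
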